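# On the strong convergence of the vanishing viscosity approximation for Fokker–Planck equations with expansive BV drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal drift of a first-order Mean Field Game with regularizing coupling is a bounded BV vector field whose divergence is a measure bounded only from below. Let $b$ be any field of this type on the torus. We consider the linear Fokker–Planck equation with viscosity $\varepsilon$, a bounded initial density, and a bounded drift $b_\varepsilon$ obeying the same lower bound on the divergence. We prove that the densities converge strongly in every $L^p$, $p<\infty$, uniformly in time, as soon as $\|b_\varepsilon-b\|_{L^1}=o(\sqrt\varepsilon)$. The divergences need not converge strongly. The threshold is optimal even for convolutions: if $b$ is mollified at scale $\delta$, strong convergence holds for every such $b$ if and only if $\delta=o(\sqrt\varepsilon)$. The counterexample is one-sided Lipschitz, and at zero viscosity it gives a negative answer to a question of Lions and Seeger.

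## 1. Introduction

This paper concerns the limit $\varepsilon\to0$ in the Fokker–Planck equation
$$
\partial_t m_\varepsilon+\operatorname{div}(b_\varepsilon m_\varepsilon)=\varepsilon\Delta m_\varepsilon\quad\text{on }Q_T:=(0,T)\times\mathbb T^d,\qquad m_\varepsilon(0)=m_0, \tag{FP}
$$
which formally leads to the continuity equation
$$
\partial_t m+\operatorname{div}(bm)=0\quad\text{on }Q_T,\qquad m(0)=m_0. \tag{CE}
$$
Throughout, $m_0$ is a bounded probability density. In a Mean Field Game (MFG), $m_\varepsilon$ describes the population and $b_\varepsilon=-D_pH(x,Du_\varepsilon)$ is the optimal feedback. For regularizing couplings the value functions $u_\varepsilon$ are uniformly semiconcave [8], but their limit may have shocks. The properties of the drifts that survive are
$$
b\in L^\infty(Q_T)\cap L^1(0,T;BV(\mathbb T^d)),\qquad \operatorname{div}b\ge-\alpha(t), \tag{B}
$$
$$
b_\varepsilon\in L^\infty(Q_T),\qquad \operatorname{div}b_\varepsilon\ge-\alpha(t), \tag{B-$\varepsilon$}
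$$
where $0\le\alpha\in L^1(0,T)$ does not depend on $\varepsilon$. We call a field satisfying (B) *expansive*. Its divergence may have jump and Cantor parts, and it may create vacuum.

### 1.1. Well-posedness: state of the art

When the divergence is absolutely continuous, (CE) is governed by the renormalization theory of DiPerna and Lions [11] and Ambrosio [1]. With a singular divergence, signed solutions need not be unique. Bouchut, James and Mancini [7] and Lions and Seeger [12] identified the stable solution under the one-sided Lipschitz condition
$$
(b(t,x)-b(t,y))\cdot(x-y)\ge-C|x-y|^2. \tag{OSL}
$$
For general BV fields, the key fact is that trajectories with bounded densities do not branch. This goes back to Bianchini and Bonicatto [4]; see [2] for its relation with well-posedness among nonnegative solutions.

### 1.2. Vanishing viscosity method

For divergence-free Sobolev fields the viscous solutions converge strongly, see [6, 11]. The classical argument compares energy balances. It breaks down for singular divergences, since the term $m^2\operatorname{div}b$ no longer has a meaning. Under (OSL), regularized solutions converge weakly [7, 12], and Lions and Seeger ask whether regularizing the drift produces strong convergence [12, Section 4.1].

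In MFGs the drift varies together with the viscosity. For uniformly Lipschitz drifts, Ciampa and Goffi [9, Corollary 3.2] prove that
$$
W_2(m_\varepsilon(t),m(t))\le C\big(\sqrt\varepsilon+\|b_\varepsilon-b\|_{L^1(Q_T)}^{1/2}\big).
$$
They then observe [9, Section 3.1] that convergence in $L^p$ would typically call for strong convergence of $\operatorname{div}b_\varepsilon$, which Hamilton–Jacobi theory does not supply. This suggests the following question.

*Can the two quantities in their estimate, $\sqrt\varepsilon$ and $\|b_\varepsilon-b\|_{L^1}$, guarantee strong convergence by themselves? If so, how must they compare?*

### 1.3. Main contributions

- Under (B) and (B-$\varepsilon$), the condition
$$\|b_\varepsilon-b\|_{L^1(Q_T)}=o(\sqrt\varepsilon)$$
implies that $m_\varepsilon\to m$ in $C([0,T];L^p(\mathbb T^d))$ for all $p<\infty$ (Theorem 4.1). To our knowledge, in dimension $d\ge2$ this is new even when $b_\varepsilon=b$ and (OSL) holds. We do not obtain a rate. The theorem concerns the linear equation, and for the coupled MFG system it gives only a sufficient condition (Section 4.1).

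- The threshold is exact. If the drift is the mollification of $b$ at scale $\delta$, strong convergence holds for all expansive $b$ if and only if $\delta^2=o(\varepsilon)$ (Theorem 5.1 and Corollary 5.2). Thus viscosity alone always gives strong convergence, while mollification alone may not, already for $d=1$ under (OSL). This answers the question in [12].

For the positive result we replace the Brownian motion by finitely many kicks of size $\sqrt\varepsilon$. The kicks are harmless because translations are continuous in $L^1$. The error of the replacement is controlled by a stability estimate for trajectories that is uniform in the scale and on bounded sets of $L^1_tBV_x$ (Theorem 3.7). Related results are those of Crippa and De Lellis [10] for $W^{1,p}$ fields with $p>1$, and of Bianchini and De Nitti [5] for a fixed nearly incompressible BV field. Since we need the uniformity, we give a complete proof.

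## 2. Preliminaries

Functions and measures on $\mathbb T^d$ are identified with their periodic extensions. We write $b_t=b(t,\cdot)$ and $|Db|=|Db_t|\,dt$. We fix an even, smooth probability density $\rho$ supported in the unit ball, and set $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$. Convolutions act in space only. Solutions of continuity equations are distributional and weakly continuous in time. Let $K_0=e^{\|\alpha\|_{L^1}}\|m_0\|_{L^\infty}$.

**Lemma 2.1.** *Assume (B-$\varepsilon$) with $\varepsilon>0$. Then (FP) has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$. It satisfies $0\le m_\varepsilon\le K_0$ and*
$$
\|m_\varepsilon(t)\|_{L^2}^2+2\varepsilon\int_s^t\|Dm_\varepsilon\|_{L^2}^2\le e^{\int_s^t\alpha}\,\|m_\varepsilon(s)\|_{L^2}^2,\qquad s\le t. \tag{2.1}
$$
*For fixed $\varepsilon$, it is the limit in that space of the solutions with drifts $b_\varepsilon*\rho_\sigma$, as $\sigma\to0$.*

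*Proof.* Well-posedness for bounded drifts is classical. For the mollified drifts, the two bounds follow from the maximum principle and from testing the equation with its solution. The energy estimate for the difference of two solutions gives the convergence, because $b_\varepsilon*\rho_\sigma\to b_\varepsilon$ in $L^2(Q_T)$. ∎

We use the superposition principle [3, Theorem 8.2.1] in the following form.

**Proposition 2.2.** *If the probability densities $\mu(t)$ solve the continuity equation with a bounded Borel drift $v$, then they are the time marginals of a probability measure concentrated on integral curves of $v$.*

**Definition 2.3.** For $\ell\in(0,1]$ and $f\in L^1(\mathbb T^d)$ we set
$$
[f]_\ell=\sup\Big\{\int_{\mathbb T^d}\psi f\,dx:\ |\psi|\le1,\ \ell|D\psi|\le1\Big\}.
$$
This norm is translation invariant and bounded by $\|f\|_{L^1}$.

## 3. Estimates for trajectories of BV vector fields

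Up to Corollary 3.8 included, $b$ is any field in $L^1(0,T;BV(\mathbb T^d))$, with no condition on its divergence.

**Definition 3.1.** A *$K$-plan* is a Borel measure $\pi$ of mass at most one on pairs $(\gamma^1,\gamma^2)$ of absolutely continuous curves $[0,T]\to\mathbb R^d$, with $\gamma^1_0=\gamma^2_0\in[0,1]^d$, such that
$$
\int\varphi(\gamma^i_t)\,d\pi\le K\int_{\mathbb T^d}\varphi\,dx \tag{3.1}
$$
for all $t$, $i$ and all periodic Borel $\varphi\ge0$. Its *error* is
$$
\mathcal E=\sum_{i=1,2}\int\!\!\int_0^T|\dot\gamma^i_t-b(t,\gamma^i_t)|\,dt\,d\pi.
$$
We denote by $\tau_\ell$ the first time at which $|\gamma^1-\gamma^2|=\ell$, with $\tau_\ell=\infty$ if there is none.

We shall show that few pairs reach distance $\ell$ when $\mathcal E\ll\ell$. The next definition describes what is seen after zooming in on pairs that do.

**Definition 3.2.** Let $R,\Lambda>0$, let $B=B_{R+1}(0)$, and let $I=[t_0,t_1]$. An *$(R,\Lambda)$-cell* on $I$ is a pair $(\beta,P)$ with the following properties.

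- $\beta$ is a vector field with $\int_I\|\beta_t\|_{BV(B)}\,dt\le\Lambda$.
- $P$ is a probability measure on triples $(\xi^1,\xi^2,\tau)\in C(I;\overline B_R)^2\times I$. Almost surely the curves are absolutely continuous and constant after $\tau$, with $\xi^1_{t_0}=\xi^2_{t_0}$ and $|\xi^1_\tau-\xi^2_\tau|=1$.
- $P(\xi^i_t\in A,\ t<\tau)\le\Lambda|A|$ for all $t$, $i$ and all Borel sets $A$.

The error of the cell is $\mathsf e=\sum_i\mathbb E_P\int_{t_0}^\tau|\dot\xi^i_t-\beta(t,\xi^i_t)|\,dt$.

Thanks to the density bounds, neither error changes if the field is modified on a null set.

**Lemma 3.3.** *Given $K,\eta>0$, there are $R,\Lambda$, depending only on $d,K,\eta$, with the following property. Assume $|Db|(Q_T)\le K$ and $\ell\in(0,1]$. Let $\pi$ be a $K$-plan with $\mathcal E\le\ell$ and mass at least $\eta$, concentrated on a Borel set $\mathcal S\subset\{\tau_\ell\le T\}$. Let $\nu=\nu_t\,dt$ be a finite nonnegative measure on $Q_T$.*

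*Then there are a Borel set $\mathcal S'\subset\mathcal S$ and a curve $c$, the first component of a pair in $\mathcal S'$, such that*
$$
\beta(t,\xi)=\frac{b(t,c_t+\ell\xi)-\dot c_t}{\ell},\qquad \xi^i_t=\frac{(\gamma^i-c)(t\wedge\tau_\ell)}{\ell},\qquad\tau=\tau_\ell
$$
*define, under $\pi(\,\cdot\,|\mathcal S')$, an $(R,\Lambda)$-cell on $[0,T]$ with*
$$
\mathsf e\le\Lambda\,\mathcal E/\ell,\qquad \ell^{-d}\int_0^T\nu_t(c_t+\ell B)\,dt\le\Lambda\,\nu(Q_T). \tag{3.2}
$$

*Proof.* *Step 1: Good curves.* Let $\bar b(t,x)$ be the average of $b_t$ on $B_\ell(x)$, and put
$$
a_\nu(t,x)=\ell^{-d}\int_{\mathbb R^d}e^{-|x-y|/\ell}\,d\nu_t(y),\qquad a=a_{|Db|}.
$$
With a dimensional constant $C_0$ we have
$$
a(t,x)\le e^{|x-y|/\ell}a(t,y),\qquad |D\bar b|\le C_0\,a. \tag{3.3}
$$
Moreover $\|a_\nu\|_{L^1(Q_T)}=C_d\,\nu(Q_T)$ and $\|b-\bar b\|_{L^1(Q_T)}\le\ell K$. Call a curve $\gamma$ *good* if
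$$
\int_0^T\Big(a(t,\gamma_t)+\frac{|\dot\gamma_t-\bar b(t,\gamma_t)|}{\ell}\Big)dt\le L,\qquad\int_0^Ta_\nu(t,\gamma_t)\,dt\le L\,\nu(Q_T).
$$
By (3.1) and Chebyshev's inequality, we can choose $L=L(d,K,\eta)$ so that the pairs with $\gamma^1$ good have mass at least $\eta/2$.

*Step 2: Good curves lie in $O(\ell^{-d})$ tubes.* Let $r=L+\sqrt d+1$ and $\lambda=(2C_0re^r)^{-1}$. Given a good curve $\gamma$ starting in $[0,1]^d$, set $t_0=0$. If $t_j<T$, define:

- the lattice point $z_j=\ell\lfloor\gamma_{t_j}/\ell\rfloor\in\ell\mathbb Z^d$;
- the solution $y^j$ of $\dot y=\bar b(t,y)$ with $y(t_j)=z_j$;
- the first time $t_{j+1}$ at which $\int_{t_j}^ta(s,y^j_s)\,ds=\lambda$, with $t_{j+1}=T$ if there is none.

As long as $|\gamma-y^j|\le r\ell$ on $[t_j,t_{j+1}]$, (3.3) gives
$$
|\gamma_t-y^j_t|\le\ell\big(\sqrt d+L+C_0re^r\lambda\big)<r\ell.
$$
Hence this bound holds on the whole interval. By (3.3) again, each step with $t_{j+1}<T$ contributes at least $e^{-r}\lambda$ to $\int a(t,\gamma_t)\,dt$. There are therefore at most $1+Le^r/\lambda$ steps.

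Call $(z_0,z_1,\dots)$ the code of $\gamma$. It determines the times $t_j$ and the curves $y^j$, so two curves with the same code stay within distance $2r\ell$. There are at most $(2/\ell)^d$ choices for $z_0$. Given the previous points, there are boundedly many choices for $z_{j+1}$, since $|z_{j+1}-y^j(t_{j+1})|\le(r+\sqrt d)\ell$. Thus there are at most $N\ell^{-d}$ codes, with $N=N(d,K,\eta)$.

*Step 3: Choice of a tube.* Partition the pairs of $\mathcal S$ with $\gamma^1$ good according to the code of $\gamma^1$. The classes of mass less than $\eta\ell^d/(8N)$ have total mass at most $\eta/8$. So do the classes on which the mean error exceeds $8\mathcal E/\eta$. Let $\mathcal S'$ be one of the remaining classes, and let $c$ be the first component of one of its pairs.

The rescaled curves take values in $\overline B_R$ with $R=2r+1$. Their densities before $\tau$ are at most $8KN/\eta$, and $\mathsf e\le8\mathcal E/(\eta\ell)$. We have $|D\beta_t|(B)\le e^{R+1}a(t,c_t)$, and the average of $\beta_t$ on $B_1$ is $(\bar b(t,c_t)-\dot c_t)/\ell$. Poincaré's inequality then gives $\int\|\beta_t\|_{BV(B)}\,dt\le C(d,R)L$. Finally, $\ell^{-d}\nu_t(c_t+\ell B)\le e^{R+1}a_\nu(t,c_t)$. ∎

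In the rest of this section $p=(d+1)/d$, so that $BV(B)\subset L^p(B)$.

**Lemma 3.4.** *If there are $(R,\Lambda)$-cells $(\beta_n,P_n)$ on intervals $I_n$ with errors $\mathsf e_n\to0$, then there is a cell $(\beta,P)$ on $[0,1]$ with zero error. Suppose in addition that, for some constant matrices $M_n$ with $|M_n|\le1$,*
$$
\int_{I_n}\big|D\beta_{n,t}-M_n|D\beta_{n,t}|\big|(B)\,dt\to0. \tag{3.4}
$$
*Then $\beta$ can be chosen so that $D\beta_t=M\mu_t$ for a.e. $t$, with a constant matrix $M$ and measures $\mu_t\ge0$.*

*Proof.* Take as new time the primitive $s(t)$ of $\|\beta_{n,t}\|_{BV(B)}+|I_n|^{-1}$, normalized to range over $[0,1]$, and divide $\beta_n$ by $s'$. All the hypotheses are invariant under this change. So we may assume that $I_n=[0,1]$ and $\|\beta_{n,t}\|_{BV(B)}\le\Lambda+1$. Along a subsequence, $\beta_n\rightharpoonup\beta$ in $L^p((0,1)\times B)$, and $\beta$ obeys the same BV bounds.

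Under $P_n$, each curve $\xi=\xi^i$ differs from $\xi_0+\int_0^{t\wedge\tau}\beta_n(s,\xi_s)\,ds$ by a remainder whose sup norm has expectation at most $\mathsf e_n$. Also
$$
\mathbb E_{P_n}\int_0^\tau|\beta_n(s,\xi_s)|^p\,ds\le\Lambda\|\beta_n\|_{L^p}^p\le C.
$$
Since $p>1$, a subsequence of $P_n$ converges narrowly to some $P$. The conditions at times $0$ and $\tau$, and constancy after $\tau$, are closed. The density bound passes to the limit because $\{\xi_t\in A,\ t<\tau\}$ is open whenever $A$ is.

To identify the limiting equation, set
$$
\Phi_v(\xi,\tau)=1\wedge\sup_t\Big|\xi_t-\xi_0-\int_0^{t\wedge\tau}v(s,\xi_s)\,ds\Big|.
$$
For $\sigma\in(0,1)$ let $v_n=\beta_n*\rho_\sigma$ and $v=\beta*\rho_\sigma$ on $\overline B_R$. The BV and density bounds give $\mathbb E_{P_n}\Phi_{v_n}\le\mathsf e_n+C\sigma$.

The fields $v_n$ are uniformly bounded and uniformly Lipschitz in space. By weak convergence, $\int_0^tv_n(s,\xi_s)\,ds\to\int_0^tv(s,\xi_s)\,ds$ for every continuous $\xi$ and every $t$. Hence $\Phi_{v_n}$ converges to the continuous function $\Phi_v$ uniformly on compact sets, and $\mathbb E_P\Phi_v\le C\sigma$. The density bound for $P$ now gives $\mathbb E_P\Phi_\beta\le2C\sigma$. Letting $\sigma\to0$, we find that the curves are integral curves of $\beta$ up to time $\tau$.

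Under (3.4) we may assume $M_n\to M$. Then $A:D\beta\ge0$ as a distribution for every matrix $A$ with $A:M\ge0$. Apply this to $A=M$ and to $\pm A$, with $A$ in a basis of $M^\perp$, to obtain the last assertion. ∎

**Lemma 3.5.** *No cell on $[0,1]$ with zero error satisfies $D\beta_t=M\mu_t$ for a.e. $t$, with $M$ constant and $\mu_t\ge0$.*

*Proof.* We show that $\xi^1=\xi^2$ almost surely, which contradicts $|\xi^1_\tau-\xi^2_\tau|=1$.

Symmetry of second derivatives gives $M_{ij}\partial_k\mu_t=M_{ik}\partial_j\mu_t$. So $\mu_t$ is invariant in every direction orthogonal to a nonzero row of $M$. If $M=0$ or $\operatorname{rank}M\ge2$, then $\beta_t$ is affine and Gronwall's lemma applies.

Otherwise $M=w\otimes\mathbf n$ with $|\mathbf n|=1$. Then $\beta_t(\xi)=G_t(\mathbf n\cdot\xi)$, where $G_t'$ equals $w$ times a nonnegative measure. We take $G_t$ right-continuous. The functions $y^i=\mathbf n\cdot\xi^i$ solve $\dot y=h_t(y)$ up to time $\tau$, with $h_t=\mathbf n\cdot G_t$. It suffices to prove $y^1=y^2$, because then $\dot\xi^1=\dot\xi^2$.

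If $w\cdot\mathbf n\le0$, each $h_t$ is nonincreasing, and so is $t\mapsto|y^1_t-y^2_t|$.

If $w\cdot\mathbf n>0$, each $h_t$ is nondecreasing, so solutions with different initial points never meet. Fix a rational $t$. An initial point from which two solutions reach different positions at time $t$ determines a nonempty open interval between those positions. Different initial points give disjoint intervals, so there are only countably many such points. The law of $y^1_0=y^2_0$ has no atoms. Hence $y^1_t=y^2_t$ almost surely on $\{t<\tau\}$. ∎

The next statement is a form of the Bianchini–Bonicatto theorem [4]; see also [2]. We include a proof because it follows quickly from the three lemmas. The idea of freezing the polar matrix of $Db$ comes from [1, 4].

**Proposition 3.6.** *A plan with zero error is concentrated on $\{\gamma^1=\gamma^2\}$.*

*Proof.* Otherwise there is a compact set $\mathcal K$ of pairs with $\gamma^1\ne\gamma^2$ and $\pi(\mathcal K)=2\eta>0$. Enlarge $K$ so that $|Db|(Q_T)\le K$, and take $R,\Lambda$ from Lemma 3.3. Write $Db=\Gamma|Db|$ with $|\Gamma|=1$.

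Fix $n$. Choose a continuous $\Gamma_n$ on $\overline Q_T$ with $|\Gamma_n|\le1$, such that $\nu=|\Gamma-\Gamma_n||Db|$ has mass at most $1/n$. By equicontinuity of $\mathcal K$, there is a partition of $[0,T)$ into intervals $I_j=[t_j,t_{j+1})$ such that, for all small $\ell$ and all pairs in $\mathcal K$,
$$
|\Gamma_n(t,x)-\Gamma_n(t_j,\gamma^1_{t_j})|\le1/n\qquad\text{for }t\in I_j,\ x\in\gamma^1_t+\ell B. \tag{3.5}
$$
On $\mathcal K$ we have $\tau_\ell\downarrow\tau_*:=\inf\{t:\gamma^1_t\ne\gamma^2_t\}<T$ as $\ell\to0$. So, for small $\ell$, the set $\mathcal S\subset\mathcal K$ on which $\tau_*$ and $\tau_\ell$ lie in the same $I_j$ has mass at least $\eta$. Lemma 3.3, applied to the restriction of $\pi$ to $\mathcal S$, gives a cell $(\beta,P)$ with zero error.

Let $f_j=P(\tau\in I_j)$. On this event the curves coincide at time $t_j$ and are at distance one at time $\tau$. The law of $\xi^i_t$ on $\{\tau\in I_j,\ t<\tau\}$ has density at most $\Lambda$ and mass at most $f_j$. Hölder's inequality yields
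$$
f_j\le\sum_i\mathbb E_P\Big[\mathbf 1_{\{\tau\in I_j\}}\int_{t_j}^\tau|\beta(t,\xi^i_t)|\,dt\Big]\le Cf_j^{1/(d+1)}\int_{I_j}\|\beta_t\|_{L^p(B)}\,dt.
$$
Summing over $j$ gives $1\le C\max_jf_j^{1/(d+1)}$, with $C$ independent of $n$.

Choose $j$ with $f_j$ maximal, condition on $\tau\in I_j$, and restrict to $\overline I_j$. This gives a cell with zero error whose constants do not depend on $n$. By (3.2) and (3.5), the integral in (3.4) is at most $2\Lambda/n$ for $M_n=\Gamma_n(t_j,c_{t_j})$. Lemma 3.4 then produces a cell that Lemma 3.5 excludes. ∎

**Theorem 3.7.** *For all $K,\eta>0$ there is $\kappa=\kappa(d,K,\eta)>0$ such that the following holds. If $|Db|(Q_T)\le K$, $\ell\in(0,1]$, and $\pi$ is a $K$-plan with $\mathcal E\le\kappa\ell$, then $\pi(\tau_\ell\le T)<\eta$.*

*Proof.* If not, there are counterexamples with $\mathcal E_n/\ell_n\to0$. Restrict them to $\{\tau_{\ell_n}\le T\}$. Lemmas 3.3 and 3.4 give a cell $(\beta,P)$ on $[0,1]$ with zero error. By continuity of the curves, for some rational $t_*$ the event $\{t_*<\tau,\ \xi^1_{t_*}\ne\xi^2_{t_*}\}$ has positive probability.

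Restrict $P$ to this event and the curves to $[0,t_*]$. Multiply $\beta$ by a cutoff supported in $B$ and equal to one on $\overline B_R$, and rescale $B$ into the unit cube. The result is a plan with zero error for a periodic BV field, and it contradicts Proposition 3.6. ∎

**Corollary 3.8.** *Given $K$, there is a concave nondecreasing function $\omega:[0,\infty)\to[0,2]$ with $\omega(0+)=0$, depending only on $d$ and $K$, with the following property. Let $|Db|(Q_T)\le K$. Let $\mu^1,\mu^2\le K$ be probability densities that solve the continuity equation with bounded drifts $v^1,v^2$ and the same initial datum. Then, for all $\ell\in(0,1]$,*
$$
\sup_t\,[\mu^1(t)-\mu^2(t)]_\ell\le\omega\Big(\frac1\ell\sum_{i=1,2}\iint_{Q_T}|v^i-b|\,\mu^i\,dx\,dt\Big).
$$

*Proof.* Represent $\mu^1$ and $\mu^2$ by Proposition 2.2, and couple the two measures independently given the initial point. This yields a $K$-plan whose error $\mathcal E$ is the sum above. Let $\eta\in(0,1)$. If $\mathcal E\le\kappa\eta\ell$, Theorem 3.7 at scale $\eta\ell$ gives, for $\psi$ as in Definition 2.3,
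$$
\int|\psi(\gamma^1_t)-\psi(\gamma^2_t)|\,d\pi\le\eta+2\pi(\tau_{\eta\ell}\le T)\le3\eta.
$$
This defines a modulus bounded by $2$, and we take its least concave majorant. ∎

**Corollary 3.9.** *Assume (B). For every initial time and every bounded probability density as datum, (CE) has exactly one bounded nonnegative solution. It is continuous in time with values in $L^2$, and the $L^1$ distance between two such solutions is nonincreasing. The solution starting from $m_0$ at time $0$ is bounded by $K_0$.*

*Proof.* Uniqueness follows from Corollary 3.8. Existence, the bound and the contraction property follow by taking weak limits of the solutions with drifts $b*\rho_\sigma$. Finally,
$$
\Big|\frac{d}{dt}\int m\,(m*\rho_\sigma)\,dx\Big|=\Big|\iint D\rho_\sigma(x-y)\cdot(b_t(x)-b_t(y))\,m(t,x)\,m(t,y)\,dx\,dy\Big|\le C\|m\|_{L^\infty}^2|Db_t|(\mathbb T^d).
$$
Letting $\sigma\to0$ shows that $\|m(t)\|_{L^2}$ is continuous. Together with weak continuity, this gives strong continuity. ∎

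## 4. Strong convergence in the vanishing viscosity limit

From now on $m$ is the solution of (CE) given by Corollary 3.9. Our main result is the following.

**Theorem 4.1.** *Assume (B) and (B-$\varepsilon$), and suppose that*
$$
\mathcal E_\varepsilon:=\iint_{Q_T}|b_\varepsilon-b|\,m_\varepsilon\,dx\,dt=o(\sqrt\varepsilon) \tag{4.1}
$$
*as $\varepsilon\to0$, possibly along a sequence. This holds in particular if $\|b_\varepsilon-b\|_{L^1(Q_T)}=o(\sqrt\varepsilon)$. Then, for every $p\in[1,\infty)$,*
$$
\sup_{t\in[0,T]}\|m_\varepsilon(t)-m(t)\|_{L^p(\mathbb T^d)}\to0 .
$$

**Remark 4.2.** Take $d=1$, $m_0=1$, $b=0$ and $b_\varepsilon=n^{-1}\sin(2\pi nx)$, with integers $n=n(\varepsilon)\to\infty$. The divergences do not converge strongly, but the densities do if $\varepsilon n^2\to\infty$. If instead $\varepsilon n^2=1$, then $m_\varepsilon(t,x)=U(t,nx)$ for a fixed profile $U$ that is not constant in space, and strong convergence fails.

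*Proof.* By Lemma 2.1 we can mollify $b_\varepsilon$ at so small a scale that $\mathcal E_\varepsilon$, and $m_\varepsilon$ in $C([0,T];L^2)$, change by at most $\varepsilon$. We may therefore assume that $b_\varepsilon$ is smooth in space. Set $\ell=\sqrt{2\varepsilon}\le1$, $\mathsf T_zf=f(\cdot-z)$ and
$$
\vartheta(r)=\sup_{t\in[0,T],\,|z|\le r}\|\mathsf T_zm(t)-m(t)\|_{L^1}.
$$
Since $m\in C([0,T];L^1)$, we have $\vartheta(0+)=0$.

*Step 1: Convergence at scale $\ell$.* Let $W$ be a Brownian motion and $W^*=\sup_{t\le T}|W_t|$. Fix an integer $k$ and put $t_j=jT/k$. Let $\widehat W_t=W_{t_j}$ on $[t_j,t_{j+1})$, and $\widehat W_T=W_T$. For each Brownian path consider the fields
$$
b^W(t,y)=b(t,y+\ell W_t),\qquad v^1(t,y)=b_\varepsilon(t,y+\ell W_t),\qquad v^2(t,y)=b(t,y+\ell\widehat W_t).
$$
Let $\mu^1,\mu^2$ be the bounded nonnegative solutions of the continuity equation with drifts $v^1,v^2$ and datum $m_0$. Both are bounded by $K_0$.

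If $Y$ is an integral curve of $v^1$, then $Y+\ell W$ solves the stochastic differential equation associated with (FP). Hence
$$
m_\varepsilon(t)=\mathbb E\big[\mathsf T_{\ell W_t}\mu^1(t)\big],\qquad\mathbb E\iint_{Q_T}|v^1-b^W|\,\mu^1=\mathcal E_\varepsilon. \tag{4.2}
$$
We also have
$$
\iint_{Q_T}|v^2-b^W|\,\mu^2\le\ell Z_k,\qquad Z_k:=K_0\int_0^T|W_t-\widehat W_t|\,|Db_t|(\mathbb T^d)\,dt,
$$
and $\mathbb EZ_k\le Ck^{-1/2}$.

The function $\mathsf T_{\ell\widehat W_t}\mu^2(t)$ solves (CE), with drift $b$, on each interval $(t_j,t_{j+1})$. At each $t_j$ it undergoes a translation of length at most $2\ell W^*$. By Corollary 3.9, its $L^1$ distance from $m(t)$ does not increase between these times. At each of them it increases by at most $\vartheta(2\ell W^*)$. One more translation gives
$$
\|\mathsf T_{\ell W_t}\mu^2(t)-m(t)\|_{L^1}\le(k+1)\,\vartheta(2\ell W^*).
$$

We now apply Corollary 3.8 to the field $b^W$. Since $|Db^W|(Q_T)=|Db|(Q_T)$, the modulus $\omega$ is independent of $W$, $\varepsilon$ and $k$. We obtain
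$$
[\mathsf T_{\ell W_t}\mu^1(t)-m(t)]_\ell\le\omega\Big(\frac1\ell\iint_{Q_T}|v^1-b^W|\,\mu^1+Z_k\Big)+(k+1)\,\vartheta(2\ell W^*).
$$
By (4.2) and Jensen's inequality,
$$
\sup_t\,[m_\varepsilon(t)-m(t)]_\ell\le\omega\big(\mathcal E_\varepsilon/\ell+Ck^{-1/2}\big)+(k+1)\,\mathbb E\,\vartheta(2\ell W^*).
$$
Letting first $\varepsilon\to0$ and then $k\to\infty$, we conclude that
$$
\sup_t\,[m_\varepsilon(t)-m(t)]_\ell\to0. \tag{4.3}
$$

*Step 2: Smaller scales.* By (2.1), $\ell\|Dm_\varepsilon\|_{L^2(Q_T)}\le C$. Thus $\|m_\varepsilon-m_\varepsilon*\rho_{\sigma\ell}\|_{L^1(Q_T)}\le C\sigma$ for $\sigma\in(0,1)$. By duality, $\|f*\rho_{\sigma\ell}\|_{L^1}\le C\sigma^{-1}[f]_\ell$. Therefore
$$
\|m_\varepsilon-m\|_{L^1(Q_T)}\le C\sigma+\frac C\sigma\sup_t\,[m_\varepsilon(t)-m(t)]_\ell+T\vartheta(\ell).
$$
We let $\varepsilon\to0$, using (4.3), and then $\sigma\to0$. This gives $m_\varepsilon\to m$ in $L^1(Q_T)$, and hence in $L^2(Q_T)$.

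*Step 3: Uniformity in time.* Let $\varepsilon_n\to0$ and $t_n\to t_*$. By (4.3), $m_{\varepsilon_n}(t_n)\rightharpoonup m(t_*)$ in $L^2$. Along a subsequence, $m_{\varepsilon_n}(s)\to m(s)$ in $L^2$ for a.e. $s$. For any such $s<t_*$, and also for $s=0$, (2.1) gives
$$
\limsup_n\|m_{\varepsilon_n}(t_n)\|_{L^2}^2\le e^{\int_s^{t_*}\alpha}\,\|m(s)\|_{L^2}^2.
$$
Let $s\uparrow t_*$, or take $s=0$ if $t_*=0$. Since $m\in C([0,T];L^2)$, the left-hand side is at most $\|m(t_*)\|_{L^2}^2$. Hence $m_{\varepsilon_n}(t_n)\to m(t_*)$ strongly. This proves the theorem for $p=2$, and the bound $K_0$ gives the other exponents. ∎

### 4.1. Applications to MFGs

Consider the MFG system under the assumptions of [9], with
$$
b_\varepsilon=-D_pH(x,Du_\varepsilon),\qquad b=-D_pH(x,Du).
$$
The value functions are uniformly Lipschitz and semiconcave [9, Lemma 4.1]. Since $H$ is $C^2$ and convex in $p$,
$$
\operatorname{div}b_\varepsilon=-\operatorname{tr}D^2_{px}H-\operatorname{tr}(D^2_{pp}H\,D^2u_\varepsilon)\ge-C.
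$$
This bound passes to $b$, and $Du$ is BV in space uniformly in time. Hence (B) and (B-$\varepsilon$) hold, without the $W^{2,\infty}$ bound on $u_\varepsilon$ that [9] uses for the densities.

Theorem 4.1 then has two consequences. First, suppose that players subject to a small noise use the first-order equilibrium feedback $b$, or its mollification at a scale $o(\sqrt\varepsilon)$. Then their density converges strongly to the equilibrium density, even across shocks.

Second, the densities of the coupled viscous system converge strongly whenever
$$
\iint_{Q_T}|Du_\varepsilon-Du|\,m_\varepsilon\,dx\,dt=o(\sqrt\varepsilon),
$$
a condition involving only first derivatives. For monotone couplings, [9, Theorem 4.2] bounds this integral by $C\sqrt\varepsilon$, which is exactly the borderline case. We do not improve that bound here, and Remark 4.2 shows that the linear theory alone cannot cover it.

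## 5. Optimality of the threshold

In Remark 4.2 the oscillations were inserted into $b_\varepsilon$ by hand. We now show that convolution produces them from a single fixed drift. Given $\varepsilon_n\ge0$ and $\delta_n>0$, let $m_n$ denote the solution of (FP) with viscosity $\varepsilon_n$ and drift $b*\rho_{\delta_n}$.

**Theorem 5.1.** *Let $m_0=1$, $\delta_n\to0$ and $0\le\varepsilon_n\le A\delta_n^2$ for some constant $A$. There are a field $b$ satisfying (B) and (OSL), a subsequence $(n_k)$ and a constant $c>0$ such that*
$$
\liminf_{k\to\infty}\|m_{n_k}(t)-m(t)\|_{L^1(\mathbb T^d)}\ge c\qquad\text{for all }t\in[T/2,T].
$$

The flow of $b$ doubles the length of an interval. Meanwhile, at each scale $\delta_{n_k}$, it creates an oscillation and then undoes it. The wavelength grows between these two stages, so convolution damps them by different factors and they no longer cancel.

*Proof.* It suffices to treat $d=1$. In higher dimension one takes $(b(t,x_1),0,\dots,0)$ and replaces $\rho$ by its first marginal.

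*Step 1: Setting.* The function $\widehat\rho(s)=\int\rho(y)\cos(sy)\,dy$ is analytic and nonconstant. We can therefore choose $g\in C_c^\infty(1,2)$ with
$$
|g|\le\tfrac14,\qquad\int_1^2g(j)\,dj=0,\qquad\sigma:=\int_1^2g(j)\,\widehat\rho(1/j)\,dj>0.
$$
Let $\Theta(s,\theta)$ be the flow of $\theta'=\sin\theta$. Since $\partial_s\cos\Theta=-\sin^2\Theta$, we have
$$
c_0:=-\frac1{2\pi}\int_0^{2\pi}\cos\Theta(\sigma,\theta)\,d\theta>0.
$$
Stretching time by a large factor divides the viscosities by that factor. So we may assume $T\ge2$ and $8\sqrt A\le c_0/4$. We construct $b$ on $[0,1]$ and set $b=0$ afterwards.

Fix $\varphi,\zeta\in C_c^\infty(0,\frac14)$, extended periodically, with $\varphi\ge0$, $\int_0^1\varphi=1$, $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}\varphi$. Let $\psi_\delta$ be the periodic function equal to $\varphi(y/2)\cos(y/(2\delta))$ on $[0,\frac12]$ and to zero on $[\frac12,1]$.

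Choose a smooth periodic $\chi\ge-\frac12$ with zero mean and $\chi=1$ on $[0,\frac14]$, and put $X^0_t(x)=x+t\int_0^x\chi$. Consider a smooth family $(X_t)_{t\in[0,1]}$ of diffeomorphisms of $\mathbb R$ commuting with integer translations. We call it *admissible* if:

- $X_t(x)=X^0_t(x)$ whenever $t\in\{0,1\}$ or $x\notin(0,\frac14)+\mathbb Z$;
- $J=\partial_xX$ satisfies $\partial_tJ>0$ on $[0,1]\times[0,\frac14]$.

In this case $J\ge\frac12$, and $J(\cdot,x)$ increases from $1$ to $2$ for $x\in[0,\frac14]$. The velocity $v=\partial_tX\circ X^{-1}$ satisfies $\partial_yv=(\partial_tJ/J)\circ X^{-1}\ge-1$. The family $X^0$ is admissible.

*Step 2: Adding one scale.* Let $X$ be admissible and $\delta$ small. In Steps 2 and 3, the constants in $O(\cdot)$ may depend on $X$ but not on $\delta$. Set
$$
q=\zeta\,g(J)\,\partial_tJ,\qquad Y_t(x)=\delta\,\Theta\Big(\int_0^tq(s,x)\,ds,\ \frac x\delta\Big)\quad\text{for }|x|\le\tfrac12,
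$$
and extend $Y_t$ so that it commutes with integer translations. The change of variable $j=J(t,x)$ gives
$$
\int_0^1q\,dt=0,\qquad\int_0^1|q|\,dt\le\tfrac14,\qquad\int_0^1q\,\widehat\rho(1/J)\,dt=\sigma\zeta(x). \tag{5.1}
$$
Thus $Y_0=Y_1=\mathrm{id}$ and $|Y_t(x)-x|\le\delta$, while $Y_t(x)=x$ outside $\operatorname{supp}\zeta$. Moreover $\partial_xY=\partial_\theta\Theta+O(\delta)\in[\frac12,2]$.

The velocity $\tilde v$ of $\widetilde X_t=X_t\circ Y_t$ satisfies, for $|z|\le\frac34$,
$$
(\tilde v-v)(t,X_t(z))=\delta\,J(t,z)\,q(t,Y_t^{-1}(z))\sin(z/\delta). \tag{5.2}
$$
In particular $\|\tilde v-v\|_{L^\infty}=O(\delta)$. Differentiating (5.2) and using $|Jg(J)|\le\frac12$, we find for $z\in[0,\frac14]$
$$
J\,\partial_y\tilde v(t,X_t(z))=\partial_tJ\,\big(1+\zeta Jg(J)\cos(z/\delta)\big)+O(\delta)\ge\tfrac12\partial_tJ+O(\delta)>0 .
$$
Hence $\widetilde X$ is admissible for small $\delta$.

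*Step 3: The effect of convolution.* Let $b$ be any periodic field with $\|b-\tilde v\|_{L^\infty}\le\delta^2$ for $t\in[0,1]$, and let $0\le\varepsilon\le A\delta^2$. Let $\mu$ solve (FP) with viscosity $\varepsilon$, drift $b*\rho_\delta$ and datum $1$. We claim that, for $\delta$ small depending only on $X$,
$$
\int_{\mathbb T}\psi_\delta\,\mu(1)\,dy\le-c_0/2. \tag{5.3}
$$

Since $\rho$ is even, $v*\rho_\delta=v+O(\delta^2)$. Also $X_t^{-1}(X_t(z)-\delta w)=z-\delta w/J(t,z)+O(\delta^2)$ for $|w|\le1$. Write $\widehat q=q\,\widehat\rho(1/J)$. Then (5.2) gives, for $|z|\le\frac34$,
$$
(b*\rho_\delta-v)(t,X_t(z))=\delta\,J(t,z)\,\widehat q(t,z)\sin(z/\delta)+O(\delta^2). \tag{5.4}
$$
The left-hand side is $O(\delta)$ for all $z$.

Fix $|x|\le\frac12$. Let $dZ_t=(b*\rho_\delta)(t,Z_t)\,dt+\sqrt{2\varepsilon}\,dW_t$ with $Z_0=x$, and set $z_t=X_t^{-1}(Z_t)$. Itô's formula and (5.4) yield
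$$
dz_t=\Big(\delta\,\widehat q(t,x)\sin(z_t/\delta)+O\big(\delta^2+\delta|z_t-x|\big)\Big)dt+\frac{\sqrt{2\varepsilon}}{J(t,z_t)}\,dW_t.
$$
This also holds when $|z_t|>\frac34$, because then $|z_t-x|\ge\frac14$. The whole drift is $O(\delta)$, so $\mathbb E\sup_t|z_t-x|=O(\delta)$. Consequently $\theta_t=z_t/\delta$ satisfies
$$
\theta_t=\frac x\delta+\int_0^t\widehat q(s,x)\sin\theta_s\,ds+r_t,\qquad\mathbb E\sup_t|r_t|\le4\sqrt{2A}+O(\delta),
$$
where we used Doob's inequality and $J\ge\frac12$. By Gronwall's lemma and (5.1),
$$
\mathbb E\,\big|\theta_1-\Theta(\sigma\zeta(x),x/\delta)\big|\le8\sqrt A+O(\delta).
$$

Since $X_1(z)=2z$ on $[0,\frac14]$, we have $\psi_\delta(Z_1)=\varphi(x)\cos\theta_1+O(|z_1-x|)$. Taking expectations and integrating in $x$,
$$
\int_{\mathbb T}\psi_\delta\,\mu(1)\,dy\le\int_0^{1/4}\varphi(x)\cos\Theta(\sigma,x/\delta)\,dx+8\sqrt A+O(\delta).
$$
The integral on the right tends to $-c_0$ as $\delta\to0$. This proves (5.3).

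*Step 4: Iteration.* Starting from $X^0$, we obtain $X^k$ from $X^{k-1}$ by Step 2 with $\delta=\delta_{n_k}$, and call $v^k$ its velocity. We choose $n_k>n_{k-1}$ so large that Steps 2 and 3 apply and
$$
\|v^k-v^{k-1}\|_{L^\infty}\le2^{-k}\min\{1,\delta_{n_1}^2,\dots,\delta_{n_{k-1}}^2\}.
$$
The fields $v^k$ converge uniformly to a field $b$ with $\partial_yb\ge-1$. By periodicity $|Db_t|(\mathbb T)\le2$, so (B) and (OSL) hold. Moreover $\|b-v^k\|_{L^\infty}\le\delta_{n_k}^2$. Hence
$$
F_k(t):=\int_{\mathbb T}\psi_{\delta_{n_k}}\,m_{n_k}(t)\,dy
$$
satisfies $F_k(1)\le-c_0/2$, by (5.3).

For $t>1$ the drift vanishes, and
$$
F_k'=-\frac{\varepsilon_{n_k}}{4\delta_{n_k}^2}\,F_k+O(\delta_{n_k}),
$$
with a constant independent of $k$. Thus $\limsup_kF_k(t)\le-\frac{c_0}2e^{-AT/4}$ for all $t\in[1,T]$. On the other hand, $\int\psi_\delta\,m(t)\,dy\to0$ as $\delta\to0$, by the Riemann–Lebesgue lemma. Since $|\psi_\delta|\le\|\varphi\|_{L^\infty}$, the theorem follows. ∎

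**Corollary 5.2.** *Let $\varepsilon_n\ge0$ and $\delta_n>0$ tend to zero. Then $m_n\to m$ in $C([0,T];L^1(\mathbb T^d))$ for every $b$ satisfying (B) and every bounded probability density $m_0$ if and only if $\varepsilon_n/\delta_n^2\to\infty$.*

*Proof.* Convolution preserves the lower bound on the divergence, and $\|b*\rho_\delta-b\|_{L^1(Q_T)}\le\delta|Db|(Q_T)$. So Theorem 4.1 gives sufficiency. If the condition fails, Theorem 5.1 applies to a subsequence. ∎

**Remark 5.3.** When $\varepsilon_n=0$ and $m_0=1$, the density $m_n(t)$ is the Jacobian of the backward flow of $b*\rho_{\delta_n}$. Theorem 5.1 shows that these Jacobians need not converge strongly under (OSL), which answers the question in [12, Section 4.1] in every dimension.

The theorem also contradicts the positive statement for $d=1$ in the first arXiv version of [12] (Proposition 2.1 and Theorem 4.2 there). That argument uses equicontinuity of the Jacobians in time at fixed $x$, uniformly over the class of drifts; this is the second inequality in [12, (2.11)]. It fails for the uniformly Lipschitz fields $1+n^{-1}\sin(n(x-t))$, whose Jacobians are $\partial_\theta\Theta(-t,n(x-t))$.
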